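# The Likelihood Ratio Test of Independence in the Multivariate Weibull Distribution

Claude

*Autonomous unpublished manuscript*

**Summary.**

The null limit of the likelihood ratio statistic for independence is derived for the multivariate Weibull, or positive stable frailty, model with $n$ clusters of fixed largest size $d$. The margins are unknown and follow either a regular Weibull regression or a regular Cox model with finite follow-up. Censoring is independent, covariates are bounded, and the Euclidean parameters range over compact sets. For $d\ge3$ the association parameter is estimated under independence at the rate $n^{-(d-1)/d}$, and the limit is not the usual equal mixture of zero and $\chi^2_1$. It depends on $d$ alone, has mass $1-1/d$ at zero, and has a Laplace transform given exactly by the first zero of a confluent hypergeometric function. The same family of laws governs mixtures of two known densities whose ratio is attracted to a stable law of index between 1 and 2. The consequences for the tumor data of female rats are discussed.

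## 1. Introduction

Hougaard (1986) obtained a joint survival function for the members of a cluster by letting them share a positive stable frailty. With marginal cumulative hazards $H_1,\dots,H_d$, it is

$$\overline F(t_1,\dots,t_d)=\exp\Big\{-\big[H_1(t_1)^{1/\alpha}+\dots+H_d(t_d)^{1/\alpha}\big]^{\alpha}\Big\},\qquad 0<\alpha\le1. \tag{1}$$

Lu and Bhattacharyya (1990) reached the bivariate case from a random stress model. Lee and Wen (2006) derived the density and the general moment for Weibull margins in any dimension. They fitted the model to litters of three rats, and judged the association by comparing the estimate of $\alpha$ with 1 through its standard error.

Independence, $\alpha=1$, is a boundary point. When the Fisher information is finite, the likelihood ratio statistic at such a point has the limit $\frac12\chi^2_0+\frac12\chi^2_1$ (Chernoff, 1954; Self and Liang, 1987). Claeskens, Nguti and Janssen (2008) proved this for gamma frailty. In Equation 1 the information is infinite. Tawn (1988) showed that the bivariate case is still asymptotically Gaussian, at the rate $(n\log n)^{-1/2}$. The non-regular score in this and related models was studied further by Crowder (1989), Tawn (1990) and Kimber (1996), and no novelty is claimed here for its heavy tail. Ramos and Ledford (2005) modified the likelihood to restore regularity.

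The closest general work is that of Battey, McCullagh and Xiang (2024) on two-component mixtures. When the density ratio is attracted to a stable law of index $a$, they show that the estimate lies on the boundary with limiting probability $1/a$. They find the conditional law of the likelihood ratio statistic for $a=1$. Poisson limits of likelihood ratios also occur in Ingster (1997). To our knowledge, the law of the maximized statistic for $1<a<2$ has not been found. This is the range needed for Equation 1 whenever $d\ge3$.

We observe $n$ independent and identically distributed clusters, with $d\ge2$ fixed. Member $j$ of a cluster has a bounded covariate vector $z_j$, a failure time $T_j$ and a censoring time $C_j\in[0,\infty]$. We record $z_j$, $X_j=\min(T_j,C_j)$ and $\delta_j=1\{T_j\le C_j\}$. Given the covariates, the failure times follow Equation 1 and are independent of the censoring times. The law of the covariates and censoring times does not involve the parameters. A member with $C_j=0$ is absent, so cluster sizes may vary. We assume $p=P(\min_jC_j>0)>0$.

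The parameter $\alpha$ ranges over $[\alpha_*,1]$, where $0<\alpha_*<1$. The margins have an unknown parameter $\eta$, with true value $\eta_0$, and are of one of two kinds.

- *Weibull margins.* Here $H_j(t)=t^{\gamma_j}e^{\beta'z_j}$, and $\eta=(\gamma,\beta)$ ranges over a compact convex set on which all $\gamma_j>0$. Indicator covariates give the model of Lee and Wen.
- *Cox margins.* Here $H_j(t)=\Lambda(t)e^{\beta'z_j}$ and $\eta=(\beta,\Lambda)$, with $\beta$ in a compact convex set. The true $\Lambda_0$ is continuous and strictly increasing on $[0,\tau]$. The $C_j$ are at most $\tau$ and have no atoms in $(0,\tau)$, and $P(C_j=\tau)>0$ for some $j$. The likelihood is maximized over step functions $\Lambda$ that jump only at observed failures, with the jump in place of the derivative.

In both cases the true Euclidean parameter of the margins is an interior point, and its information matrix under independence is nonsingular. For Cox margins this means the partial likelihood information. Let $\hat\alpha$ be the maximum likelihood estimate, and let $\mathrm{LR}_n$ be twice the log likelihood ratio for $\alpha=1$, with $\eta$ maximized under each hypothesis.

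To describe the limit, let $1<a<2$ and let $\{y_k\}$ be a Poisson process on $(0,\infty)$ with intensity $\nu(dy)=ay^{-a-1}dy$. Its compensated sum $Z$ is stable with mean zero. Put $\varphi(y)=y-\log(1+y)$ and

$$Q(h)=\sum_k\varphi(hy_k),\qquad L(h)=hZ-Q(h),\qquad W_a=\max_{h\ge0}L(h). \tag{2}$$

For $a=2$, take $Z$ standard normal and $Q(h)=h^2/2$. Let $h_a$ be the point at which the maximum is attained.

**Theorem 1.** *Assume the conditions above. Let $a=d/(d-1)$ and*

$$b_n=(d-2)!\,(pn/d!)^{(d-1)/d}\quad(d\ge3),\qquad b_n=(\tfrac12pn\log n)^{1/2}\quad(d=2).$$

*(i) If $\alpha=1$, then $(\mathrm{LR}_n,\ b_n(1-\hat\alpha))$ converges in distribution to $(2W_a,h_a)$, and $P(\hat\alpha=1)\to1-1/d$.*

*(ii) Let the margins be fixed and $b_n(1-\alpha)\to h<\infty$. Then for $x>0$, $P(\mathrm{LR}_n>x)\to E[e^{L(h)};\,2W_a>x]$, and this limit tends to 1 as $h\to\infty$. If $h=0$, no test has limiting power above its size, even when the margins are known.*

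**Theorem 2.** *Let $1<a\le2$ and $\lambda>0$. Let $\zeta_a(\lambda)$ be the smallest positive zero of Kummer's function $x\mapsto{}_1F_1(-a;\lambda;x)$. Then*

$$E\,e^{-\lambda W_a}=\frac{\lambda}{a\,\zeta_a(\lambda)}. \tag{3}$$

*The only atom of $W_a$ is $P(W_a=0)=1/a$. Moreover,*

$$EW_a=\frac{a-1}{2a},\qquad EW_a^2=\frac{(a-1)(4a+1)}{6a^2},\qquad P(W_a>w)\sim\Big(\frac{a-1}{2\pi aw}\Big)^{1/2}e^{-w}\quad(w\to\infty).$$

Thus the null limit is free of the margins, the covariates and the censoring, and estimating the margins costs no local power.

The density is expanded in section 2, and Theorem 2 is proved in section 3. Section 4 gives a general limit theorem. Its conditions are verified for Weibull margins in section 5 and for Cox margins in section 6. Section 7 is an application. Below, $c$ and $K$ are positive constants that may change from line to line.

## 2. Probability Density Function near Independence

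Put $\kappa=1/\alpha-1$, which ranges over a bounded interval. For one cluster write

$$H_j=H_j(X_j),\qquad D=\sum_j\delta_j,\qquad S=\sum_jH_j,\qquad \ell=\Big(\sum_jH_j^{1+\kappa}\Big)^{1/(1+\kappa)}.$$

Then $\max(d^{-1},d^{-\kappa})S\le\ell\le S$. For a set $I$ of $k$ indices, the mixed derivative of $\ell$ in the variables $H_j$, $j\in I$, is given by

$$(-1)^{k+1}\partial_I\ell=\omega_k\,\ell^{1-k}\prod_{j\in I}(H_j/\ell)^\kappa,\qquad \omega_k=\prod_{i=1}^{k-1}\{i(1+\kappa)-1\}.$$

Following Lee and Wen, we differentiate $e^{-\ell}$ by the Faà di Bruno formula, here in the $D$ uncensored variables. The log likelihood of the cluster is its value under independence plus

$$g_\kappa=(S-\ell)+\kappa\sum_j\delta_j\log(H_j/\ell)+\log(1+B),\qquad B=\sum_{m=1}^{D-1}B_m\ell^{-m}. \tag{4}$$

Here $B_m\ge0$ is the sum of $\prod_I\omega_{|I|}$ over the partitions of the $D$ failures into $D-m$ blocks $I$. We have $\omega_1=1$ and $\omega_k=(k-2)!\,\kappa+O(\kappa^2)$ for $k\ge2$. So only partitions with exactly one block of size above 1 contribute to first order, and

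$$B=\kappa Y\{1+O(\kappa)\},\qquad Y=\sum_{m=1}^{D-1}\binom D{m+1}(m-1)!\,S^{-m}, \tag{5}$$

uniformly in the data. In particular $B\le K\kappa(1+S^{1-D})$. Since $S\ge H_j$, it follows that

$$g_\kappa-S\le K-S/d+\theta\sum_j\delta_j\log_+(1/H_j),\qquad\theta=1-1/d. \tag{6}$$

The first two $\kappa$-derivatives of $\ell/S$ are bounded uniformly in the data, and $\partial_\kappa\ell=-\sum_jH_j\log(S/H_j)$ at $\kappa=0$. Hence

$$|g_\kappa-\log(1+\kappa Y)-\kappa V|\le K\kappa^2(1+S+Y),\qquad V=\sum_j(H_j-\delta_j)\log(S/H_j). \tag{7}$$

Now let the data be generated with $\alpha=1$, and evaluate these quantities at $\eta_0$. The variables $H_j(T_j)$ are independent unit exponentials, independent of the covariates and censoring times. Therefore $EV^2<\infty$, and

$$P(D=k,\,S\le t)\le Kt^k,\qquad P(D=d,\,S\le t)\sim p\,t^d/d!\quad(t\to0). \tag{8}$$

The second relation follows by dominated convergence after conditioning on the covariates and censoring times. On $\{D=d\}$ we have $Y\sim(d-2)!\,S^{1-d}$ as $S\to0$. Clusters with $2\le k<d$ failures contribute only $O(x^{-k/(k-1)})$ to $P(Y>x)$. Thus

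$$P(Y>x)\sim\frac p{d!}\Big\{\frac{(d-2)!}{x}\Big\}^{d/(d-1)}. \tag{9}$$

For $d=2$ this gives $E(Y^2;Y\le x)\sim p\log x$.

Finally, $E(Y+V)=0$. Indeed, Equations 4 and 5 give $|g_\kappa-\log(1+\kappa Y)|\le\kappa G$, where $G=K(1+S+\sum_j\delta_j|\log H_j|)$ has an exponential moment. For $\kappa\le\varepsilon$ we then have $|e^{g_\kappa}-1|/\kappa\le(Y+G)e^{\varepsilon G}$, which is integrable for small $\varepsilon$ by Hölder's inequality. So the identity $Ee^{g_\kappa}=1$ may be differentiated at $\kappa=0$.

## 3. The Limit Distribution and Its Moments

We prove Theorem 2, writing $W=W_a$. For $a=2$ we have $W=Z_+^2/2$ and $\zeta_2(\lambda)=\lambda+1-\sqrt{\lambda+1}$, and the statements are immediate.

Let $1<a<2$. Almost surely $\sum y_k^2<\infty$ and $\sum y_k=\infty$. So $L$ is smooth and strictly concave, and

$$L'(h)=Z-\sum_k\frac{hy_k^2}{1+hy_k}$$

decreases from $Z$ to $-\infty$. Thus $W=0$ exactly when $Z\le0$, which has probability $1/a$ (Zolotarev, 1986).

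Given all points except the largest, $y_1$, the function $L(h)-\log(1+hy_1)$ is fixed and $y_1$ has a continuous law. Wherever $W$ is positive, it is strictly increasing in $y_1$. Hence it has no other atom.

**The transform.** Fix $0<s<1$. The function $e^{sL}$ falls from $e^{sW}$ to 0 on $[h_a,\infty)$, and $L'$ is negative only there. Therefore

$$e^{sW}=s\int_0^\infty e^{sL(h)}\{-hL'(h)\}_+\,\frac{dh}h. \tag{10}$$

We evaluate the expectation by turning the scale $h$ into a time. Integration over scale is also used by Logan, Mallows, Rice and Shepp (1973) for self-normalized sums.

Take Poisson points $(t_k,y_k)$ with intensity $dt\,\nu(dy)$. Let $Z_t$ be the compensated sum of the $y_k$ with $t_k\le t$, and put

$$J_t=Z_t-\sum_{t_k\le t}\varphi(y_k),\qquad \xi_t=-Z_t+\sum_{t_k\le t}\frac{y_k^2}{1+y_k}.$$

This is a bivariate Lévy process with jumps $(\log(1+y),\,-y/(1+y))$. Multiplying the points in Equation 2 by $h$ multiplies their intensity by $h^a$. So for each fixed $h$, the pair $(L(h),-hL'(h))$ has the law of $(J_t,\xi_t)$ at $t=h^a$.

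The exponential formula gives $Ee^{sJ_t+r\xi_t}=e^{t\psi(s,r)}$, where

$$\psi(s,r)=\int_0^\infty\big\{(1+y)^se^{-ry/(1+y)}-1-(s-r)y\big\}\,\nu(dy).$$

Expand in powers of $r$, and put $c_s=\Gamma(2-a)\Gamma(a-s)/\{(a-1)\Gamma(1-s)\}>0$. Integration by parts reduces the first two terms to the beta integral $\int_0^\infty y^{1-a}(1+y)^{s-2}dy$, and they equal $-sc_s$ and $ac_sr$. For $k\ge2$, the coefficient of $(-r)^k/k!$ is $a\Gamma(k-a)\Gamma(a-s)/\Gamma(k-s)$. With $(x)_k$ the rising factorial, we obtain

$$\frac{\psi(s,r)}{c_s}=-s+ar+\sum_{k\ge2}\frac{(-a)_k(-r)^k}{k!\,(1-s)_{k-1}}=-s\,{}_1F_1(-a;-s;-r). \tag{11}$$

As a function of $r$, $\psi$ is convex, negative at 0, and has positive slope there. So it has a unique positive zero $r(s)$.

Put $q=sc_s$, and let $P^s$ be the law obtained by tilting with the martingale $e^{sJ_t+qt}$. Under $P^s$, $\xi$ is a Lévy process with no positive jumps and with exponent $\psi(s,r)+q$. Let $\sigma_x$ be its first passage time above $x>0$. The first passage formula and Kendall's identity (Bertoin, 1996, Chapter VII) state that

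$$E^se^{-q\sigma_x}=e^{-xr(s)},\qquad t\,P^s(\sigma_x\in dt)\,dx=x\,P^s(\xi_t\in dx)\,dt.$$

Take expectations in Equation 10 and substitute $t=h^a$. Then

$$Ee^{sW}=\frac sa\int_0^\infty e^{-qt}E^s(\xi_t)_+\frac{dt}t=\frac sa\int_0^\infty E^se^{-q\sigma_x}\,dx=\frac{s}{a\,r(s)}. \tag{12}$$

**Continuation.** The process $U=J+\xi$ is the sum of its jumps, which are positive. Under the original law $\xi$ has positive mean, so $\sigma_x$ is finite and $x\mapsto U_{\sigma_x}$ is a subordinator. Since $\xi_{\sigma_x}=x$,

$$Ee^{sU_{\sigma_x}}=e^{sx}E^se^{-q\sigma_x}=e^{x\{s-r(s)\}}.$$

Thus $s-r(s)$ is the cumulant function of a nonnegative infinitely divisible variable, and it stays bounded as $s\uparrow1$. It therefore extends analytically to $\mathrm{Re}\,s<1$ and continuously to $\mathrm{Re}\,s\le1$. Equation 12 persists on $\mathrm{Re}\,s<1$, and so does the vanishing of the right side of Equation 11 at $r=r(s)$.

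At $s=-\lambda$, the number $\zeta=-r(-\lambda)=\lambda/(aEe^{-\lambda W})$ is therefore a zero of $u(x)={}_1F_1(-a;\lambda;x)$. It lies in $(0,\lambda)$ because $Ee^{-\lambda W}>1/a$. The function $u$ has $u''>0$ on $(0,\infty)$, since $(-a)_k>0$ for $k\ge2$. Kummer's equation

$$xu''+(\lambda-x)u'+au=0$$

then gives $u'(\zeta)<0$. By convexity $\zeta$ is the first positive zero, which proves Equation 3.

**Moments.** By Equations 11 and 12, with $r=r(s)$,

$$Ee^{sW}=1+\frac{(a-1)r}{2(1-s)}-\frac{(a-1)(2-a)r^2}{6(1-s)(2-s)}+O(s^3),\qquad r=\frac sa-\frac{(a-1)s^2}{2a^2}+O(s^3).$$

Comparing coefficients gives the two stated moments.

**The tail.** Consider a point $s\ne1$ with $\mathrm{Re}\,s=1$. By continuity $-r(s)$ is a zero of ${}_1F_1(-a;-s;\cdot)$. This zero is not the origin, and so it is simple by Kummer's equation. The implicit function theorem continues $r(s)$, and hence $Ee^{sW}$, analytically across that point.

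Near $s=1$, put $1-s=v^2$ and $r=vy$. The right side of Equation 11 becomes $-1+a(a-1)y^2/2+O(v)$, an analytic function of $(v,y)$. Its positive root $y$ is therefore analytic in $v$. Separating even and odd powers of $v$ gives

$$Ee^{sW}=(1-s)^{-1/2}f_1(s)+f_2(s),\qquad f_1(1)=\{(a-1)/(2a)\}^{1/2},$$

with $f_1$ and $f_2$ analytic at 1.

We use the following theorem of Delange (1954). Let $I\ge0$ be nondecreasing, with a Laplace transform that converges for $\mathrm{Re}\,x>1$ and is analytic on $\mathrm{Re}\,x=1$ except at 1. Suppose that near 1 the transform is $(x-1)^{-1/2}F_1(x)+F_2(x)$, with $F_1,F_2$ analytic and $F_1(1)\ne0$. Then $I(t)\sim F_1(1)e^t/\sqrt{\pi t}$.

This applies to $I(t)=E(e^{2W};W\le t)$, whose transform is $Ee^{(2-x)W}/x$. The tail formula follows from

$$P(W>w)=-e^{-2w}I(w)+2\int_w^\infty e^{-2t}I(t)\,dt.$$

The proof of Theorem 2 is complete. ∎

## 4. A Limit Theorem without Fisher Information

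Let $(Y_i,V_i)$ be independent copies of any pair with $Y\ge0$, $EV^2<\infty$ and $E(Y+V)=0$. Let $b_n\to\infty$, and assume one of the following.

- $P(Y>x)$ is regularly varying of index $-a$, where $1<a<2$, and $nP(Y>b_n)\to1$.
- $E(Y^2;Y\le x)$ is slowly varying and unbounded, and $nE(Y^2;Y\le b_n)/b_n^2\to1$. In this case set $a=2$.

Put $L_n(\kappa)=\sum_{i\le n}\{\log(1+\kappa Y_i)+\kappa V_i\}$.

**Theorem 3.** *Let $\mathrm{LR}_n$ and $\hat\kappa$ be nonnegative random variables with $\hat\kappa\to0$ in probability. Suppose that there are $\kappa_1>0$ and $K_n=O_P(1)$ such that, with probability tending to one,*

$$L_n(\kappa)-K_n(\sqrt n\kappa+n\kappa^2)\le\tfrac12\mathrm{LR}_n\le L_n(\hat\kappa)+K_n(\sqrt n\hat\kappa+n\hat\kappa^2) \tag{13}$$

*for all $0\le\kappa\le\kappa_1$. Then $(\mathrm{LR}_n,b_n\hat\kappa,L_n(\cdot/b_n))$ converges in distribution to $(2W_a,h_a,L)$, locally uniformly in the last coordinate, and $P(\hat\kappa=0)\to1/a$.*

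*Proof.* We have $b_n^2/n\to\infty$, and $L_n(h/b_n)=hZ_n-Q_n(h)$, where

$$Z_n=b_n^{-1}\sum_i(Y_i+V_i),\qquad Q_n(h)=\sum_i\varphi(hY_i/b_n).$$

The centered $V_i$ contribute $o_P(1)$ to $Z_n$.

For $a<2$, the points $Y_i/b_n$ and their centered sum converge jointly to $\{y_k\}$ and $Z$ (Resnick, 2007, Chapter 7). By Karamata's theorem, the points below $\varepsilon$ contribute $O(\varepsilon^{2-a})$ to $EQ_n(h)$. For $a=2$, $Z_n$ is asymptotically standard normal, while $\sum Y_i^2/b_n^2\to1$ and $\max Y_i/b_n\to0$ in probability. In both cases $(Z_n,Q_n)$ converges in distribution to $(Z,Q)$. The convergence is locally uniform because $Q_n$ is monotone and $Q$ is continuous.

The ratio $\varphi(y)/y^2$ is decreasing. So on $\{\hat\kappa\le\varepsilon\}$,

$$Q_n(b_n\hat\kappa)\ge\hat\kappa^2\varepsilon^{-2}\sum_i\varphi(\varepsilon Y_i).$$

As $\varepsilon\downarrow0$, $\varepsilon^{-2}E\varphi(\varepsilon Y)$ increases to $EY^2/2=\infty$. Hence $n\hat\kappa^2=o_P(1)Q_n(b_n\hat\kappa)$. With $\hat h=b_n\hat\kappa$, Equation 13 becomes

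$$h(Z_n-\varepsilon_n)-\varepsilon_nh^2-Q_n(h)\le\tfrac12\mathrm{LR}_n\le\hat h(Z_n+\varepsilon_n)-(1-\varepsilon_n)Q_n(\hat h)$$

for $0\le h\le\kappa_1b_n$, where $\varepsilon_n=o_P(1)$.

Pass to versions for which $(Z_n,Q_n,\varepsilon_n)$ converges almost surely. Since $\mathrm{LR}_n\ge0$, $Q_n$ is convex and $Q(h)/h\to\infty$, the sequence $\hat h$ is bounded. Each limit point $h^*$ satisfies $L(h^*)\ge L(h)$ for all $h$. So $\hat h\to h_a$ and $\mathrm{LR}_n\to2W_a$. If $Z<0$, the upper bound is eventually negative unless $\hat h=0$. If $Z>0$, then $h_a>0$. Thus $P(\hat\kappa=0)\to P(Z<0)=1/a$. ∎

For example, consider the mixture $(f_0+\kappa f_1)/(1+\kappa)$ of two known densities with a common support, and data from $f_0$. Take $Y=f_1/f_0$ and $V=-1$. The log likelihood ratio is $L_n(\kappa)+O(n\kappa^2)$, and the estimate is consistent by concavity in the mixing weight. So if $Y$ satisfies one of the two tail conditions, the likelihood ratio statistic converges to $2W_a$, whose law is given by Equation 3.

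**Reduction of Theorem 1.** By section 2, the variables $Y$ and $V$ defined there satisfy the assumptions above, with the $a$ and $b_n$ of Theorem 1. Let $G_n(\kappa,\eta)$ be the sum of $g_\kappa$ over the clusters. Let $\tilde\eta$ maximize the independence log likelihood, and let $R_n(\eta)\ge0$ be the amount by which that log likelihood at $\eta$ falls short of its maximum. If $(\hat\kappa,\hat\eta)$ is the full maximizer, then

$$\tfrac12\mathrm{LR}_n=G_n(\hat\kappa,\hat\eta)-R_n(\hat\eta)\ge G_n(\kappa,\tilde\eta).$$

Equation 7 gives $G_n(\kappa,\eta_0)=L_n(\kappa)+O_P(1)n\kappa^2$, uniformly in $\kappa$. Part (i) therefore follows once we show that $\hat\kappa\to0$ in probability and that, uniformly in $\kappa$,

$$G_n(\kappa,\hat\eta)-G_n(\kappa,\eta_0)\le R_n(\hat\eta)+O_P(1)(\sqrt n\kappa+n\kappa^2), \tag{14}$$

$$G_n(\kappa,\tilde\eta)-G_n(\kappa,\eta_0)\ge-O_P(1)\sqrt n\kappa. \tag{15}$$

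Part (ii) then follows as well. The log likelihood ratio of the alternative to the null is $G_n(\kappa,\eta_0)$, which converges to $L(h)$ jointly with $\mathrm{LR}_n$. We have $Ee^{L(h)}=1$, because the integrand of $\psi(1,0)$ vanishes (for $a=2$ this is direct). Le Cam's third lemma gives the limiting power. One minus this power is at most $e^{x/4}Ee^{L(h)/2}=\exp(x/4-ch^a)$. If $h=0$, the likelihood ratio tends to 1, so the total variation distance between the two hypotheses tends to 0.

## 5. Weibull Margins

The log likelihood of a cluster is continuous on the compact parameter set. By Equation 6 it is bounded above by an integrable variable.

A parameter that gives the true law has the true margins, so it has $\eta=\eta_0$. It also has $\kappa=0$, since for $\kappa>0$ the function $g_\kappa$ is unbounded near the origin on $\{D=d\}$. Wald's theorem (van der Vaart, 1998, Theorem 5.14) now gives $(\hat\kappa,\hat\eta)\to(0,\eta_0)$ in probability.

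The independence log likelihood is concave in $\eta$ and has nonsingular information. Hence $\tilde\eta-\eta_0=O_P(n^{-1/2})$, and with probability tending to one, $R_n(\eta)\ge cn|\eta-\tilde\eta|^2$ on the parameter set.

From Equation 4,

$$\frac{\partial g_\kappa}{\partial\log H_j}=H_j\{1-(H_j/\ell)^\kappa\}+\kappa\delta_j-(H_j/\ell)^{1+\kappa}\Big\{\kappa D+\frac{\sum_mmB_m\ell^{-m}}{1+B}\Big\}.$$

Also $|\partial\log H_j/\partial\eta|\le K(1+|\log H_j|)$. Using $1-x^\kappa\le\kappa\log(1/x)$ and $(H_j/\ell)|\log H_j|\le1+|\log\ell|$, we get

$$\Big|\frac{\partial g_\kappa}{\partial\eta}\Big|\le K\kappa\Big\{(1+S)^2+1\{D\ge1\}\Big(1+S+\sum_j\delta_j|\log H_j|\Big)(1+S^{1-D})\Big\}.$$

In a small neighborhood of $\eta_0$, each $H_j$ equals, up to a bounded factor, its true value raised to a power in $[1-\varepsilon,1+\varepsilon]$. For small $\varepsilon$, Equation 8 and Hölder's inequality show that the supremum of the expression in braces over this neighborhood is integrable. So, uniformly in $\kappa$ and in this neighborhood,

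$$|G_n(\kappa,\eta)-G_n(\kappa,\eta_0)|\le O_P(1)\,n\kappa|\eta-\eta_0|.$$

Taking $\eta=\tilde\eta$ gives Equation 15. For Equation 14, take $\eta=\hat\eta$ and $x=|\hat\eta-\tilde\eta|$, and use $K_nn\kappa x\le cnx^2+K_n^2n\kappa^2/(4c)$. This proves Theorem 1 for Weibull margins. ∎

## 6. Cox Margins

A continuous increasing change of time does not affect the statistic, so take $\Lambda_0(t)=t$. The true $H_j$ then lies between $cX_j$ and $KX_j$.

Let $t_1<\dots<t_N$ be the observed failure times, $\Lambda_k=\Lambda(t_k)$, and $\Delta_k$ the jump of $\Lambda$ at $t_k$. Let $A_k(\beta)$ be the sum of $e^{\beta'z}$ over the subjects at risk at $t_k$. With probability tending to one, $N$, every $A_k(\beta)$, and the number of subjects followed to $\tau$ lie between $cn$ and $Kn$. We work on this event.

Put $F_n(t)=\#\{k:t_k\le t\}/n$. Its mean $F$ has a density $f$ with values in $[c,K]$. Apply the linear bounds for empirical distribution functions (Shorack and Wellner, 1986, Chapter 10) to each of the $d$ positions. They give

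$$\sup_tF_n(t)/t=O_P(1),\qquad\max_k\,nt_k/k=O_P(1). \tag{16}$$

If $X^*$ denotes the last observed failure time in a cluster, then

$$P(D\ge2,\ X^*\le t)\le Kt^2. \tag{17}$$

The log likelihood is $l_n=\sum_k\log\Delta_k+\sum_im_i$, where each cluster contributes $m=\sum_j\delta_j\beta'z_j-S+g_\kappa$.

**Step 1. Preliminary bounds.** Take $\theta'\in(\theta,1)$. Comparison with an integral gives $\sum_k\Delta_k\Lambda_k^{-\theta'}\le\Lambda(\tau)^{1-\theta'}/(1-\theta')$. Apply the arithmetic–geometric mean inequality to the terms of this sum, and use Equation 6. The result is

$$l_n+N\log n\le Kn\{1+\log_+\Lambda(\tau)\}-cn\Lambda(\tau)-(\theta'-\theta)\sum_k\log_+(1/\Lambda_k).$$

The left side is at least $-Kn$ when $\kappa=0$, $\beta=\beta_0$ and $\Delta_k=1/A_k(\beta_0)$. Hence the maximum is attained, $\hat\Lambda(\tau)\le K$, and $\sum_k\log_+(1/\hat\Lambda_k)\le Kn$. By monotonicity, $\log_+(1/\hat\Lambda_k)\le Kn/k$.

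By Equations 4, 5 and 16, the values of $g_\kappa$ and $m$ at the maximizer are therefore at most

$$M=K\big(1+1\{D\ge2\}/X^*\big)$$

in every cluster. This holds with limiting probability as close to one as desired if $K$ is large. By Equation 17, $EM<\infty$.

**Step 2. Consistency.** Regard $\Lambda$ as a measure of bounded mass on $[0,\tau]$ with the weak topology, keeping $H_j=0$ for absent members. The triples $\vartheta=(\kappa,\beta,\Lambda)$ then form a compact set. Let $\vartheta_0$ be the true triple.

For positive continuous $w$, the inequality $\log x\le wx-1-\log w$ gives, at the maximizer,

$$\frac{l_n+N\log n}n\le\int w\,d\Lambda-\int(1+\log w)\,dF_n+\frac1n\sum_i\min(m_i,M_i). \tag{18}$$

Replace the empirical averages on the right by expectations and take the infimum over $w$. By the variational formula for relative entropy, the result is

$$\Psi(\vartheta)=\int\log(\Lambda'/f)\,dF+E\min(m_\vartheta,M),$$

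where $\Lambda'$ is the Lebesgue derivative. The comparison point in Step 1 shows that the left side of Equation 18 is at least $\Psi_0-o_P(1)$, where $\Psi_0=\int\log(1/f)\,dF+Em_{\vartheta_0}$.

We claim that $\Psi(\vartheta)<\Psi_0$ for $\vartheta\ne\vartheta_0$. If $\Lambda$ vanishes on an initial interval, then $\Psi(\vartheta)=-\infty$, and near such a point we simply bound $\min(m,M)$ by $M$. Otherwise Jensen's inequality gives

$$\Psi(\vartheta)-\Psi_0\le\log E\Big[e^{m_\vartheta-m_{\vartheta_0}}\prod_j\Lambda'(X_j)^{\delta_j}\Big]\le0.$$

The last step uses $\int_0^tu(\Lambda(x))\Lambda'(x)\,dx\le\int_0^{\Lambda(t)}u(x)\,dx$, valid for $u\ge0$, in each uncensored variable. Since some $C_j$ equals $\tau$ with positive probability, equality forces $\Lambda$ to be absolutely continuous and $\vartheta$ to give the true law. The margins then identify $\beta_0$ and $\Lambda_0$, and $\kappa=0$ as in section 5. This proves the claim.

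At every $\vartheta$ whose $\Lambda$ is positive on $(0,\tau]$, the functions $m$ and $g_\kappa$ are almost surely continuous, because the $X_j$ have no atoms in $(0,\tau)$. For each $\vartheta\ne\vartheta_0$ we can therefore choose $w$ and, by Fatou's lemma, a neighborhood on which the right side of Equation 18 is eventually below a constant smaller than $\Psi_0$. Finitely many such neighborhoods cover the complement of any open neighborhood of $\vartheta_0$. Thus $\hat\vartheta\to\vartheta_0$ in probability, and in particular $\hat\kappa\to0$.

Since $g_\kappa=0$ at $\vartheta_0$, the same local bound applied to $\min(g_\kappa,M)$ gives

$$0\le R_n(\hat\eta)\le G_n(\hat\kappa,\hat\eta)\le o_P(n).$$

**Step 3. The error in the margins.** Let $\eta=(\beta,\Lambda)$ be either $\hat\eta$ or $\tilde\eta$. Put $R=R_n(\eta)$ and $x_k=A_k(\beta)\Delta_k$. With $\mathrm{pl}$ the log partial likelihood,

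$$R=\mathrm{pl}(\tilde\beta)-\mathrm{pl}(\beta)+\sum_k(x_k-1-\log x_k).$$

By concavity and the results of Andersen and Gill (1982), the first difference is at least $cn|\beta-\tilde\beta|^2$ with probability tending to one, and $\tilde\beta-\beta_0=O_P(n^{-1/2})$. The last sum is at most $R$, and this gives

$$\sum_{l\le k}|x_l-1|\le K(\sqrt{kR}+R),\qquad\log(1/\Lambda_k)\le K+\log(n/k)+R/k. \tag{19}$$

The first bound uses $|y|\le K\{\varphi(y)^{1/2}+\varphi(y)\}$ for $y>-1$. The second uses $\Lambda_k\ge(c/n)\sum_{l\le k}x_l$ and Jensen's inequality.

The process $\sum_{t_k\le t}1/A_k(\beta_0)-t$, stopped if the risk set falls below $cn$, is a martingale with predictable variation at most $Kt/n$. Doob's inequality on dyadic intervals shows that it is $O_P(n^{-1/2})t^{1/3}$ uniformly in $t$.

Write $H_j$ for the true values and $\bar H_j$ for the values at $\eta$, and similarly for other quantities. The martingale bound, the bounds on $\beta$, and Equations 16 and 19 give, for all subjects at once,

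$$|\bar H_j-H_j|\le\rho H_j^{1/3}+\rho^2,\qquad\rho=K_n\{(1+R)/n\}^{1/2}, \tag{20}$$

where $1\le K_n=O_P(1)$. By Step 2, $\rho=o_P(1)$.

**Step 4. The effect on $g_\kappa$.** We compare the three terms of Equation 4 at $\bar H$ and at $H$. All bounds are uniform in $\kappa$.

*First term.* The derivative of $S-\ell$ in $H_j$ lies between 0 and $\kappa\log(\ell/H_j)\le K\kappa H_j^{-1/3}$. By Equation 20, the term changes by at most

$$K\kappa\sum_j|\bar H_j^{2/3}-H_j^{2/3}|\le K\kappa\rho.$$

*Second term.* If $S\ge\rho^{4/3}$, Equation 20 gives $|\log(\bar\ell/\ell)|\le K\rho S^{-2/3}$. So a failure with $H_j\ge\rho^{4/3}$ changes its summand by at most $K\kappa\rho H_j^{-2/3}$.

The summand is never positive. For a failure with $H_j<\rho^{4/3}$ it can therefore increase by at most

$$\kappa\log(\ell/H_j)\le K\kappa\rho H_j^{-3/4}(1+|\log H_j|).$$

Both bounds are $\kappa\rho$ times a variable that is integrable on $\{\delta_j=1\}$. The total increase is at most $O_P(1)n\kappa\rho$.

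For $\eta=\tilde\eta$ we also need to bound the decrease. There are then $O_P(n^{1/3})$ failures with $H_j<\rho^{4/3}$, and each has $\bar H_j\ge c/n$. Together they decrease the sum by at most $O_P(1)\kappa n^{1/3}\log n$.

*Third term.* Only clusters with $D\ge2$ contribute. If $S\ge\rho^{4/3}$, the change is at most

$$|\bar B-B|\le K\kappa\rho S^{-2/3}(1+S^{1-D}).$$

By Equation 8, these changes add up to $O_P(1)n\kappa\rho$.

If $S<\rho^{4/3}$, then $X^*\le K\rho^{4/3}$. By Equations 16 and 19, the increase is at most

$$\log(1+\bar B)\le O_P(1)\{1+|\log X^*|+\rho^2/X^*\}\le O_P(1)\,\rho^{7/3}(X^*)^{-7/4}(1+|\log X^*|).$$

By Equation 17, these increases add up to $O_P(1)n\rho^{7/3}=o_P(1)(1+R)$. Moreover, Equation 17 shows that with probability tending to one no cluster has $D\ge2$ and $X^*\le n^{-3/5}$. When $R\le1$ we have $\rho^{4/3}=O_P(n^{-2/3})$, so such clusters are then absent. Their contribution is thus at most $o_P(1)R$, and it is zero for $\eta=\tilde\eta$.

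For $\eta=\tilde\eta$ we have $R=0$, and the three bounds give Equation 15. For $\eta=\hat\eta$ they give

$$G_n(\kappa,\hat\eta)-G_n(\kappa,\eta_0)\le O_P(1)\sqrt n\kappa\,(1+\sqrt R)+o_P(1)R,$$

which implies Equation 14. The proof of Theorem 1 is complete. ∎

The frailty likelihood is often written with the jumps of the conditional baseline $\Lambda^{1+\kappa}$ in place of $(1+\kappa)\Lambda_k^\kappa\Delta_k$. The ratio of the two is the average of $y^\kappa$ over $[1-\Delta_k/\Lambda_k,1]$, which lies between $\exp(-\kappa\Delta_k/\Lambda_k)$ and 1. This change never raises $l_n$, and at $\tilde\eta$ it lowers $l_n$ by at most $K\kappa\log n$. Steps 1 to 4 and Equation 13 remain valid, so Theorem 1 also holds for that version.

## 7. Application

Table 1 lists features of the null limit obtained from Theorems 1 and 2. The row $d=2$ is the conventional law $\frac12\chi^2_0+\frac12\chi^2_1$. The last column is the limit, as $x\to\infty$, of $P(2W_a>x)$ divided by $\frac12P(\chi^2_1>x)$.

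Table 1. The null limit of the likelihood ratio statistic by largest cluster size.

| $d$ | Order of $1-\hat\alpha$ | Mass at 0 | Mean | Variance given positive | Tail ratio |
|---|---|---|---|---|---|
| 2 | $(n\log n)^{-1/2}$ | 1/2 | 1/2 | 2 | 1 |
| 3 | $n^{-2/3}$ | 2/3 | 1/3 | 19/9 | 0.816 |
| 4 | $n^{-3/4}$ | 3/4 | 1/4 | 13/6 | 0.707 |
| 10 | $n^{-9/10}$ | 9/10 | 1/10 | 34/15 | 0.447 |
| $d\ge3$ | $n^{-(d-1)/d}$ | $1-1/d$ | $1/d$ | $(7d-2)/(3d)$ | $\sqrt{2/d}$ |

Critical values can be computed by inverting Equation 3. Given that it is positive, the limit has mean exactly 1 and variance between 2 and $7/3$. This suggests $P(\chi^2_1>x)/d$ as a rough $p$-value for moderate $x$, although no error bound for that approximation is proved here. Far in the tail, the conventional law overstates the limiting $p$-value by the factor $\sqrt{d/2}$.

For the 50 litters of three female rats, Lee and Wen report $\hat\alpha=0.900$ with standard error 0.101. Under independence, the estimate in this design is not asymptotically normal or half-normal. It equals 1 with limiting probability $2/3$, and $(n/6)^{2/3}(1-\hat\alpha)$ converges to $h_{3/2}$. The large-sample reference for the likelihood ratio statistic is $2W_{3/2}$, for both Weibull and Cox margins.

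The data have not been refitted here. The limit is produced by clusters in which every member fails early, and Lee and Wen count only one litter with three tumors. Its accuracy at this sample size would therefore need to be checked by simulation.
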